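# On the Equivalence of Local Complexity and Feature Dimension in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *local complexity* of a ReLU network is the area of its activation boundaries, weighted by the data density. We characterize the functions that can be approximated with low local complexity when depth, width and weights are unrestricted. Take Gaussian data and a bounded target with bounded mean-square gradient. Let $k$ be the number of linear measurements of the input, taken in boundedly many adaptive rounds, that are needed to predict the target. The least local complexity then lies between $k^{1/8}$ and $k^{1/2}\log^2k$, up to a constant change of accuracy and factors depending only on the accuracy. The exponent $1/2$ is optimal. We also show that learning networks of local complexity $\Lambda$ in dimension $d$ to error $\epsilon$ takes $\exp\Theta\big(d\log(1+\Lambda^2/(d\epsilon^2))\big)$ samples, up to one factor of $d$.

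## 1. Introduction

A ReLU network is a function

$$\mathcal N=\mathcal A_m\circ\mathrm{ReLU}\circ\mathcal A_{m-1}\circ\cdots\circ\mathrm{ReLU}\circ\mathcal A_1:\ \mathbb R^d\to\mathbb R,$$

where the $\mathcal A_i$ are affine and $m\ge1$. The inputs that share a set of active neurons form a convex *activation region*, on which $\mathcal N$ is affine. Patel and Montúfar (2025) introduced the local complexity to quantify how densely the boundaries of these regions meet the data. We ask what a bound on this quantity alone says about the function.

### 1.1 Motivation

Humayun et al. (2024) observed that activation boundaries leave the data late in training. Patel and Montúfar connect this to low-dimensional representations, by comparing local complexity with the ranks of hidden Jacobians. Their constants involve the input dimension, a noise level and the gradient norms of the neurons. This leaves open whether the connection is intrinsic to the task.

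***Question 1:*** *Does a task admit a network of low local complexity exactly when it has few relevant features?*

They also propose generalization bounds based on local complexity as an open direction. A bound on area does not limit the number of neurons, so parameter counting does not apply.

***Question 2:*** *How many samples are needed to learn a network of given local complexity?*

### 1.2 Contributions

- In Section 3 we show that few regions and few neurons matter in a network of low local complexity.
- In Section 4 we answer Question 1 by a polynomial equivalence whose exponents do not depend on the dimension, architecture or accuracy. This is our main result.
- In Section 5 we construct networks of low local complexity for every log-concave distribution, and prove that the exponent of the construction is optimal.
- In Section 6 we answer Question 2 in every dimension, up to absolute constants in the exponent.

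## 2. Related Works

Montúfar et al. (2014) studied the number of linear regions of deep networks. Hanin and Rolnick (2019) estimated the expected area of their boundaries in random networks, and Patel and Montúfar (2025) built on that approach. We instead minimize the area over all networks that approximate a given function.

Gaussian surface area controls the degree of polynomial approximation (Klivans et al., 2008; Pesenti et al., 2026). The resulting learning bounds have an exponent of $d$ that grows with the area. The area of a decision boundary does not control the number of relevant directions, as the Euclidean ball shows, and De et al. (2019) treat the two as separate parameters. Wang et al. (2026) compress networks with analytic activations to a size depending on the input dimension.

The closest lower bounds are those of De et al. (2024), who bound the number of facets needed to approximate particular convex sets. Our Theorem 4 applies to every target and every convex partition. Boolean analogues include Friedgut's (1998) junta theorem, which Theorem 2 resembles, and Smyth's (2002) conversion of approximate certificates into decision trees. Those results have preferred coordinates. Here the relevant directions must be found.

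Several techniques are borrowed.

- Lemma 8 adapts the iterated matrix Khintchine inequality of Haagerup and Pisier (1993).
- Lemma 10 adapts the quantum-information principle that Schmidt rank bounds mutual information. Tensor flattenings are also used to decompose Gaussian polynomials by De and Servedio (2014).
- The rounds of measurement follow an energy-increment argument, as in Jones (2016).
- Our construction uses Poisson sampling (Maddison et al., 2014; Li and El Gamal, 2018) and running maxima (Hanin and Sellke, 2017). It is related to Nazarov's (2003) random polytopes and the foams of Kindler et al. (2008). The new difficulty is that every intermediate neuron also costs area.
- The smoothing of polytopes in Theorem 6 is in the spirit of Bentkus (1990).

## 3. Local Complexity and the Number of Relevant Regions

Let $p$ be a log-concave density on $\mathbb R^d$, taken upper semicontinuous, and let $X\sim p$. Write $\mathrm{Per}(S)=\int_{\partial S}p\,d\mathrm{vol}_{d-1}$ and $\|g\|=(\mathbb E g(X)^2)^{1/2}$. Unless stated otherwise, $X$ has the standard Gaussian law $\gamma$. The constants $c,C>0$ are absolute, apart from dependence on their subscripts.

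**Definition 1 (Local Complexity).** If the hidden neurons have pre-activations $z_i(x)-b_i$, then

$$\mathbf{LC}(\mathcal N)=\sum_i\mathrm{Per}(\{z_i>b_i\}).$$

Patel and Montúfar add Gaussian noise to the biases, giving them densities $\rho_i$. By the coarea formula, the mean of $\mathbf{LC}$ under this noise is $\sum_i\mathbb E[|\nabla z_i|\rho_i(z_i)]$. This is the formula of their Theorem 2 without the indicator that a neuron has an active path to the output, and it is the quantity they estimate numerically. Our constructions also bound this mean (Appendix A.4). Our structural results apply to each realization of the noise.

The growth rate that governs the problem is

$$\mathcal E_d(s)=d\log(1+s^2/d),\qquad \log(1+s^2)\le \mathcal E_d(s)\le s^2 .$$

**Theorem 2.** *Let $\Lambda\ge1$, $0<\delta<1$ and $\mathbf{LC}(\mathcal N)\le\Lambda$. Put $K=\exp(C\mathcal E_d(\Lambda/\delta))$.*

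1. *At most $K$ activation regions carry probability at least $1-\delta$.*
2. *At most $K$ neurons change state among these regions.*
3. *With probability at least $1-\delta$, $\mathcal N$ agrees with a function that is affine on each cell of a partition of $\mathbb R^d$ into at most $K$ convex polyhedra, each defined by at most $K$ inequalities.*

The proof is in Appendix A.2. Its bounds are exponential in $\Lambda^2$, and we next obtain a polynomial description.

## 4. Connections to the Dimension of the Features

A *target* is a locally Lipschitz $f:\mathbb R^d\to[-1,1]$ with $\mathbb E|\nabla f|^2\le1$.

**Definition 3 (Predictability).** A target is *$(R,k,\epsilon)$-predictable* if it is within $\epsilon$ in $L^2$ of a function of $V_1X,\dots,V_RX$. Here each matrix $V_r$ has at most $k$ rows and is a measurable function of the earlier observations.

**Theorem 4.** *Let $f$ be a target and $0<\epsilon<1$.*

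**(a)** *If $\|f-\mathcal N\|\le\epsilon$, then $f$ is $(R,k,5\epsilon)$-predictable with*

$$R\le C\epsilon^{-4},\qquad k\le C_\epsilon\,(1+\mathbf{LC}(\mathcal N))^8 .$$

*If $\mathcal N$ has at most $K$ activation regions, one may also take $k\le C_\epsilon\log^4(2K)$.*

**(b)** *If $f$ is $(R,k,\epsilon)$-predictable with $k\ge1$, then some network satisfies*

$$\|f-\mathcal N\|\le5\epsilon,\qquad \mathbf{LC}(\mathcal N)\le C_{\epsilon,R}\sqrt k\,\log^2(2k).$$

No regularity is assumed of the network. For example, at fixed accuracy, a network with $\mathrm{poly}(d)$ regions can approximate only targets that are predictable from $O(\log^4d)$ measurements.

For (a), convexity of the regions bounds the nuclear norm of a smoothed Hessian. We deduce that each low-degree Hermite component nearly vanishes once a few directions are averaged out. Measuring these directions therefore lowers the degree. The proofs are in Appendices A.3 and A.5.

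Adaptivity is necessary. Let $v(x)$ list the $N=\binom mq$ multilinear monomials of degree $q$ in $x\in\mathbb R^m$, divided by $\sqrt N$. The target

$$f(x,y)=\frac{\sin\langle y,v(x)\rangle}{\sqrt{q+1}}$$

is $(2,m,0)$-predictable. But $k$ fixed measurements reveal at most $x$ and a $k$-dimensional projection of $y$. The same projection of $v(x)$ has mean squared norm $k/N$, while $|v(x)|\to1$ in probability as $m\to\infty$. Accuracy $c/\sqrt q$ thus needs $\Omega_q(m^q)$ fixed measurements, so no absolute exponent is possible in one round.

## 5. Networks with Low Local Complexity for Log-Concave Data

The average gradient outer product $\Gamma_f=\mathbb E[\nabla f\nabla f^\top]$ is a common description of learned features (Radhakrishnan et al., 2024). Its spectrum bounds the local complexity needed.

**Theorem 5.** *Let $p$ be any log-concave density, and let $f$ be locally Lipschitz with $f,\nabla f\in L^2(p)$. For every $\epsilon>0$ some network satisfies*

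$$\|f-\mathcal N\|\le\epsilon,\qquad \mathbf{LC}(\mathcal N)\le C\,\operatorname{tr}(\Gamma_f^{1/2})/\epsilon .$$

*In particular, $C\sqrt d/\epsilon$ suffices for every $1$-Lipschitz function.*

For comparison, a grid of mesh $\epsilon$ has area of order $d/\epsilon$. At fixed accuracy and large $d$, every Lipschitz function can therefore be approximated with less Gaussian area than $d$ hyperplanes through the origin. The proof is in Appendix A.5.

The exponent $1/2$ cannot be lowered, either here or in Theorem 4(b), as we prove in Appendix A.6.

**Theorem 6.** *For each $q\ge2$ there is $\epsilon_q>0$ such that, for every $d\ge q$, some target $f$ satisfies*

$$\|f-\mathcal N\|\le\epsilon_q\ \Longrightarrow\ 1+\mathbf{LC}(\mathcal N)\ge c_q\,d^{\frac12-\frac1{2q}} .$$

## 6. Local Complexity and Generalization

Local complexity cannot bound the generalization gap of every interpolating network. Take $n\le e^{d/20}$ Gaussian points $x_i$. With probability tending to one as $d\to\infty$, the neuron $\mathrm{ReLU}(\langle x_i,x\rangle/|x_i|-\sqrt d/2)$ is active at $x_i$ and at no other sample. These neurons fit arbitrary labels with $\mathbf{LC}\le ne^{-d/8}$.

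It does determine how well the best learning rule performs. Let $n^*(d,\Lambda,\epsilon)$ be the least number of independent examples $(X_i,\mathcal N(X_i))$ from which some rule returns $\hat h$ with $\mathbb P(\hat h(X)\ne\mathcal N(X))\le\epsilon$, for every network with $\mathbf{LC}\le\Lambda$. The probability includes the examples.

**Theorem 7.** *For all $d\ge1$, $\Lambda\ge C$ and $0<\epsilon\le c$,*

$$\max\{d,\ e^{c\,\mathcal E_d(\Lambda/\epsilon)}\}\ \le\ n^*(d,\Lambda,\epsilon)\ \le\ d\,e^{C\mathcal E_d(\Lambda/\epsilon)} .$$

For fixed $\Lambda$ and $\epsilon$, the sample size is linear in $d$. It becomes exponential in $d$ when $\Lambda/\epsilon$ reaches order $\sqrt d$. The proof is in Appendix A.7.

## 7. Conclusions and Future Work

**Summary.** Minimized over networks, local complexity is polynomially equivalent to the number of adaptive linear features of the task. It also determines the sample complexity of learning, up to constants in the exponent.

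**Limitations and future research.** We do not know the best exponent in Theorem 4(a), and its constant grows very quickly as $\epsilon\to0$. The lower bounds use Gaussian data and count every neuron, including any that are hidden behind an inactive layer. The constructed networks are very large, and the learning rule is not efficient. We make no claim that gradient descent approaches the least local complexity.

## References

- Bentkus. Smooth approximations of the norm and differentiable functions with bounded support in Banach space $\ell_\infty^k$. *Lithuanian Math. J.*, 1990.
- Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- Brascamp, Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- De, Mossel, Neeman. Is your function low-dimensional? COLT, 2019.
- De, Nadimpalli, Servedio. Gaussian approximation of convex sets by intersections of halfspaces. FOCS, 2024.
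- De, Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC, 2014.
- Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- Haagerup, Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
- Hanin, Rolnick. Complexity of linear regions in deep networks. ICML, 2019.
- Hanin, Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv, 2017.
- Humayun, Balestriero, Baraniuk. Deep networks always grok and here is why. ICML, 2024.
- Jones. A noisy-influence regularity lemma for Boolean functions. arXiv, 2016.
- Kindler, O'Donnell, Rao, Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- Klivans, O'Donnell, Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- Last, Penrose. *Lectures on the Poisson Process.* Cambridge, 2017.
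- Li, El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- Maddison, Tarlow, Minka. A\* sampling. NeurIPS, 2014.
- Montúfar, Pascanu, Cho, Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
- Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. GAFA Seminar, 2003.
- Patel, Montúfar. On the local complexity of linear regions in deep ReLU networks. ICML, 2025. arXiv:2412.18283.
- Pesenti, Slot, Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
- Radhakrishnan, Beaglehole, Pandit, Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.
- Wang, Wang, Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

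## A. Main Theoretical Results

### A.1 Notation and Setup

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail on $\mathbb R$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We use the following standard facts.

- **Gaussian isoperimetry** (Borell, 1975; also Sudakov and Tsirelson). If $\gamma(S)=\bar\Phi(t)$, then $\mathrm{Per}(S)\ge\varphi(t)$. This is at least $t\gamma(S)$ and at least $\frac12\min\{\gamma(S),1-\gamma(S)\}$.
- **Brascamp–Lieb** (1976). Let a density be a log-concave function times $e^{-\langle x,Mx\rangle/2}$, with $M\succ0$. Then $\operatorname{Var}g\le\mathbb E\langle\nabla g,M^{-1}\nabla g\rangle$.
- **Log-concavity.** Log-concave densities have log-concave marginals and decay exponentially. In particular, the weighted area of a hyperplane outside a large ball is small, uniformly in the hyperplane.
- **Mecke's formula** (Last and Penrose, 2017). For a Poisson process $\mathcal P$ of intensity $\nu$ and $g\ge0$, $\mathbb E\sum_{w\in\mathcal P}g(w,\mathcal P\setminus\{w\})=\int\mathbb E g(w,\mathcal P)\,\nu(dw)$.

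A hyperplane at distance $t$ from the origin has Gaussian area at most

$$\varphi(t)\,e^{-(T^2-t^2)_+/2}\le e^{-T^2/2}\tag{1}$$

inside any halfspace at distance $T\ge 0$ from the origin.

For $F\in L^2(\gamma)$, let $F_q$ be its Hermite component of degree $q$. The symmetric tensor $T_q=\mathbb E\nabla^qF/\sqrt{q!}$, defined through Gaussian integration by parts, satisfies $\|T_q\|_F=\|F_q\|$. Also $\mathbb E|\nabla F|^2=\sum_q q\|F_q\|^2$.

For a tensor $\Phi$ of order $q$ and $J\subseteq[q]$, the *flattening* $\Phi_J$ is the matrix whose rows are indexed by the positions in $J$ and whose columns are indexed by the others.

### A.2 Proof of Theorem 2

Put $s=\Lambda/\delta$. Almost every boundary point of a full-dimensional region borders exactly two such regions, and some neuron distinguishes them. Hence

$$\sum_{\text{regions }W}\mathrm{Per}(W)\le2\Lambda .\tag{2}$$

Discard the regions with $\mathrm{Per}(W)>4s\gamma(W)$. Their total mass is at most $\delta/2$. By isoperimetry, each remaining region has mass at least $\bar\Phi(4s)\ge e^{-Cs^2}$. If $s\le\sqrt d$, this is at least $e^{-C\mathcal E_d(s)}$.

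If $s>\sqrt d$, also discard the regions with

$$\mu_W:=\mathbb E[|X|^2\mid W]>2d+4\log(2/\delta).$$

Their mass is at most $\delta/2$, by Jensen's and Markov's inequalities and $\mathbb Ee^{|X|^2/4}=2^{d/2}$. For a remaining region, the density $\rho=p\mathbf 1_W/\gamma(W)$ has total variation $\int|\nabla\rho|\le4s+\sqrt{\mu_W}$. Jensen's inequality and the Sobolev inequality $\|\rho\|_{L^{d/(d-1)}(dx)}\le(2\sqrt d)^{-1}\int|\nabla\rho|$ give

$$\log\frac1{\gamma(W)}-\frac d2\log2\pi-\frac{\mu_W}2=\int\rho\log\rho\le d\log\frac{4s+\sqrt{\mu_W}}{2\sqrt d}.$$

Here $d+\mu_W\le C\mathcal E_d(s)\le Cs^2$. So in both cases every remaining region has mass at least $v=e^{-C\mathcal E_d(s)}$. This proves part 1.

A neuron that changes state among these regions has an active set of mass in $[v,1-v]$. Its perimeter is therefore at least $v/2$, and there are at most $2\Lambda/v$ such neurons. This proves part 2.

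Replace every other ReLU by zero or the identity, according to its constant state. This changes nothing on the remaining regions. Now test the surviving neurons in order of depth. Stop and output zero as soon as the observed pattern matches none of the remaining regions. Given the earlier outcomes, each test is a halfspace. The resulting decision tree has depth at most $2\Lambda/v$ and at most $2\Lambda/v^2+1$ leaves. This proves part 3, after enlarging $C$. ∎

### A.3 Proof of Theorem 4(a)

For $\tau>0$ and a matrix with singular values $s_i$, define

$$\kappa(M)=\sum_i\min\{s_i^2,\ s_i^4/\tau^2\}.$$

**Lemma 8.** *Let $\Phi$ have order $q\ge2$, and let $a\ne b$ be two positions. Form a random matrix $B$ by contracting every other position with an independent standard Gaussian vector. Then*

$$\mathbb E\kappa(B)\le C_q\sum_{J:\ a\in J,\ b\notin J}\kappa(\Phi_J).$$

*Proof.* Weyl's inequality $s_{2i-1}(M'+M'')\le s_i(M')+s_i(M'')$ gives

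$$\kappa(M'+M'')\le32\tau^{-2}\operatorname{tr}\big[(M'M'^\top)^2\big]+8\|M''\|_F^2 .\tag{3}$$

Consider a Gaussian series $\sum_i g_iA_i$. Let $Q$ and $Q'$ project onto the eigenvalues at most $\tau^2$ of $\Sigma=\sum A_iA_i^\top$ and $\Sigma'=\sum A_i^\top A_i$, respectively. Put $M'=\sum g_iQA_iQ'$, and let $M''$ be the rest of the series. Then

$$\mathbb E\|M''\|_F^2\le\operatorname{tr}[(I-Q)\Sigma]+\operatorname{tr}[(I-Q')\Sigma'].$$

Wick's formula, with Cauchy–Schwarz for the crossing pairing, gives

$$\mathbb E\operatorname{tr}\big[(M'M'^\top)^2\big]\le\operatorname{tr}[(Q\Sigma)^2]+2\operatorname{tr}[(Q'\Sigma')^2].$$

By (3), $\mathbb E\kappa(\sum g_iA_i)$ is at most $C$ times the sum of $\kappa$ over the horizontal and vertical concatenations of the $A_i$. Apply this to the Gaussian vectors one at a time, conditioning on the others. Each step assigns one more position to the rows or to the columns. ∎

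For an integer $H\ge1$, call $F:\mathbb R^d\to[-1,1]$ *$H$-simple* if it is constant on each cell of a partition of $\mathbb R^d$ into at most $e^H$ convex sets.

**Lemma 9.** *Let $F$ be $H$-simple, $q\ge2$, $\|\Phi\|_F\le1$ and $a\neq b$. Suppose that $|\langle\Phi,\Psi\rangle|\le\eta$ whenever $\|\Psi\|_F=1$ and $\operatorname{rank}\Psi_J\le r$ for some $J$ containing $a$ but not $b$. Then*

$$|\langle T_q,\Phi\rangle|\le C_q\big(\eta+(H^2/r)^{1/4}\big).$$

*Proof.* Write $X=(X_1+\dots+X_{q-2}+Z)/\sqrt{q-1}$ with independent standard Gaussian vectors, and set

$$M=\mathbb E_Z[F(X)(ZZ^\top-I)].$$

Bessel's inequality gives $\|M\|_F\le\sqrt2$.

Given the $X_i$, the cells are convex sets in $Z$. For cell $u$, let $\pi_u$ be its probability and $c_u$ the value of $F$. Let $m_u$ and $I-D_u$ be the conditional mean and covariance of $Z$ on it. Then

$$M=\sum_u\pi_uc_u(m_um_u^\top-D_u).$$

Brascamp–Lieb gives $D_u\succeq0$. The law of total covariance gives $\sum\pi_uD_u=\sum\pi_um_um_u^\top$. Finally,

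$$e^{|m_u|^2}\le\mathbb E[e^{\langle m_u,Z\rangle}\mid u]\le e^{|m_u|^2/2}/\pi_u .$$

Together these yield

$$\|M\|_*\le2\sum_u\pi_u|m_u|^2\le4\sum_u\pi_u\log(1/\pi_u)\le4H .$$

Form $B$ as in Lemma 8 from $X_1,\dots,X_{q-2}$. Gaussian integration by parts gives

$$\mathbb E\langle M,B\rangle=\sqrt{q!}\,(q-1)^{-q/2}\langle T_q,\Phi\rangle .$$

Splitting the singular values of $B$ at $\tau$ shows that $|\langle M,B\rangle|\le4H\tau+\sqrt{2\kappa(B)}$.

By hypothesis, the $r$ largest squared singular values of $\Phi_J$ sum to at most $\eta^2$. Each of the others is at most $1/r$. Hence $\kappa(\Phi_J)\le\eta^2+1/(r\tau^2)$. Apply Lemma 8 with $\tau=(H\sqrt r)^{-1/2}$. ∎

Lemma 9 needs control of many flattenings, whereas linear measurements give control only of single positions. The next lemma closes this gap with a power of $H$ that does not depend on $q$.

**Lemma 10.** *Let $F$ be $H$-simple, $q\ge1$ and $\delta>0$. Let $\Pi$ be an orthogonal projection and $T=\Pi^{\otimes q}T_q$. If $\|T_{\{1\}}\|_{\rm op}^2\le1/k$ with $k\ge C_{q,\delta}H^4$, then $\|T\|_F\le\delta$.*

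*Proof.* For a large integer $\lambda$, put $r=\lambda H^2$ and $n=\lambda r^2$, and assume $k\ge\lambda n=\lambda^4H^4$. Let $e_j$ be the maximum of $\|PT\|_F$ over nonempty $S\subseteq[q]$ with $|S|\le j$ and orthogonal projections $P$ of rank at most $n$ on $(\mathbb R^d)^{\otimes S}$. Then $e_1\le\sqrt{n/k}\le\lambda^{-1/2}$ and $e_q=\|T\|_F\le 1$. We claim that

$$e_j^2\le C_q(e_{j-1}+\lambda^{-1/4}),\qquad 2\le j\le q.\tag{4}$$

The lemma follows by taking $\lambda$ large.

Fix $|S|=j$, and let $\Phi=PT$ be the best rank-$n$ approximation of $T_S$. It lies in the range of $\Pi^{\otimes q}$, so $\langle T_q,\Phi\rangle=\|\Phi\|_F^2$. By the singular value decomposition, also $\Phi=P'T$ for a projection $P'$ on the positions outside $S$. A projection $E$ of rank at most $n$ on a proper nonempty subset of $S$ commutes with $P'$. Therefore

$$\|E\Phi\|_F\le e_{j-1}.\tag{5}$$

Choose distinct $a,b\in S$, and let $\Psi$ and $J$ be as in Lemma 9. Both $S_1=S\cap J$ and $S_2=S\setminus J$ are proper nonempty subsets of $S$.

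There are projections $E_1$ on the positions $J$ and $E_2$ on $J^c$, each of rank at most $r$, with $\Psi\Psi^\top\preceq E_1\otimes E_2$. Let $\sigma_i$ be the partial trace of $E_i$ that keeps the positions $S_i$. It is positive semidefinite with trace at most $r$. Let $Q_i$ project onto its eigenvalues at most $r/n$. Then $I-Q_i$ has rank at most $n$, so (5) gives

$$\|\Phi-Q_1Q_2\Phi\|_F\le2e_{j-1}.$$

On the other hand,

$$\|PQ_1Q_2\Psi\|_F^2\le\operatorname{tr}\big[P\,(Q_1\sigma_1Q_1\otimes Q_2\sigma_2Q_2)\big]\le n(r/n)^2=1/\lambda .$$

Since $\Phi=P\Phi$, it follows that

$$|\langle\Phi,\Psi\rangle|\le2e_{j-1}+|\langle\Phi,PQ_1Q_2\Psi\rangle|\le 2e_{j-1}+\lambda^{-1/2}.$$

Lemma 9 now gives (4). ∎

*Proof of Theorem 4(a).* Apply Theorem 2 with $\Lambda=1+\mathbf{LC}(\mathcal N)$ and $\delta=\epsilon^2/4$. Clip the resulting function to $[-1,1]$ and round it to precision $\epsilon$. This gives an $H$-simple $F$ with $\|f-F\|\le3\epsilon$ and $H\le C_\epsilon\Lambda^2$. If $\mathcal N$ has $K$ regions, clipping and rounding alone give $H\le C_\epsilon\log(2K)$.

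Put $q_0=\lceil\epsilon^{-2}\rceil$. Choose $k=C_\epsilon H^4$ so that Lemma 10 holds for all $q\le q_0$ with $\delta=\epsilon/\sqrt{q_0}$.

After any sequence of measurements, $X$ is conditionally a standard Gaussian on an affine slice, and $F$ is $H$-simple on that slice. Take Hermite components within the slice. In the next round, measure the subspace $V$ spanned by the left singular vectors of the matrices $(T_q)_{\{1\}}$, $1\le q\le q_0$, whose squared singular values exceed $1/k$. Since $\sum\|T_q\|_F^2\le1$, we have $\dim V\le k$.

Let $F_{h,l}$ be the component of degree $h$ along $V$ and degree $l$ along $V^\perp$. Lemma 10 gives $\sum_{l=1}^{q_0}\|F_{0,l}\|^2\le\epsilon^2$. Define

$$U=\sum_{q\ge0}(q_0+1-q)_+\|F_q\|^2\in[0,q_0+1],\qquad w=\sum_{q=1}^{q_0}\|F_q\|^2 .$$

After the measurement, the expected value of $U$ is $\sum_{h,l}(q_0+1-l)_+\|F_{h,l}\|^2$. Its increase is at least

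$$\sum_{h\ge1,\ h+l\le q_0}\|F_{h,l}\|^2\ge w-\epsilon^2 .$$

So after some fixed number of rounds, at most $\lceil(q_0+1)/\epsilon^2\rceil$, we have $\mathbb Ew\le2\epsilon^2$.

Stop there and output the mean of $f$ on the slice. Averaged over slices, the components of $f$ of degrees $1,\dots,q_0$ have squared norm at most $(3+\sqrt2)^2\epsilon^2$. The higher components have squared norm at most $\mathbb E|\nabla f|^2/q_0\le\epsilon^2$. The sum is less than $25\epsilon^2$. ∎

### A.4 Two Lemmas for Constructing Networks

In this subsection $p$ is any log-concave density.

A *list* is a finite sequence of distinct affine functions $\ell_0,\dots,\ell_m$. Its *record sets* and *cells* are

$$\mathcal R_j=\{\ell_j>\max_{i<j}\ell_i\}\quad(j\ge1),\qquad W_j=\{\ell_j>\max_{i\ne j}\ell_i\}.$$

A *tree of lists* is a finite tree with root $\mathbb R^d$. Each internal node $W$ carries a list, and its children are the nonempty sets $W\cap W_j$. The *cost* of the tree is

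$$\sum_W\sum_{j\ge1}\mathrm{Per}(W\cap\mathcal R_j).$$

**Lemma 11.** *Let $F$ be constant on each leaf of a tree of lists. For every $\eta>0$ there is a network with $\mathbb P(\mathcal N\ne F)\le\eta$, $\|\mathcal N-F\|\le\eta$ and $\mathbf{LC}(\mathcal N)\le2\,\mathrm{cost}+\eta$.*

*Proof.* Delete every item with $W\cap\mathcal R_j=\emptyset$. For small $\theta>0$, attach to item $j$ of a node $W$ at depth $h$ the affine function

$$\lambda_{W,j}=\lambda_W+\theta^h(\ell_j-\ell_0).$$

Here $\lambda_{\rm root}=0$, and child $j$ inherits $\lambda_{W,j}$. Form a single list: first $0$, then all $\lambda_{W,j}$ with $j\ge1$, by increasing depth and in order within each node.

Compare $\lambda_{W,j}$ with an earlier function. After division by a power of $\theta$, their difference converges to the difference of the two items at which their paths split. (A path that has ended is continued by item $0$.) These limiting comparisons are exactly those defining $W\cap\mathcal R_j$.

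The record set of $\lambda_{W,j}$ therefore converges locally to this nonempty open polyhedron. The upper limit of its perimeter is at most $\mathrm{Per}(W\cap\mathcal R_j)$.

Let $h_*$ exceed the depth of the tree. Make a second list by adding $\theta^{h_*}F|_W$ to $\lambda_W$ for each leaf $W$. Its record sets have the same limits. If $m$ and $\tilde m$ are the maxima of the two lists, then $\theta^{-h_*}(\tilde m-m)$ is bounded by $\max|F|$. For small $\theta$ it equals $F$ on any given compact subset of a leaf.

Compute each maximum by

$$m_j=m_{j-1}+\mathrm{ReLU}(\lambda_j-m_{j-1}).$$

The active sets of these neurons are the record sets.

To obtain a layered network, carry $x$ and the running maxima through neurons $\mathrm{ReLU}(\cdot+b)$, subtracting $b$ afterwards. As $b\to\infty$, these neurons are active on arbitrarily large balls. The number of regions and the Lipschitz constant are bounded independently of $b$. The additional area and error therefore tend to zero. ∎

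The bound on $\mathbf{LC}$ survives bias noise of any fixed variance. On the large ball, a small change of biases only moves the facets of the record sets slightly, and $\mathbf{LC}$ is bounded uniformly in the biases. Multiplying all hidden pre-activations by a large constant makes the noise act as an arbitrarily small change.

The next list samples a noisy observation of $Ax$. It approximates a paraboloid at successive scales, and each scale supplies a threshold that suppresses most records of the next.

**Lemma 12.** *Let $A\in\mathbb R^{k\times d}$ and $\alpha\ge0$. Let $W$ be an open convex polyhedron on which $|Ax|\le2^L$, for an integer $L\ge1$. Put $\alpha_0=0$ and $\alpha_l=\alpha+3l$ for $l\ge1$. There is a random list whose items have levels $l\in\{0,\dots,L+1\}$ and, for $l\le L$, labels $y\in\mathbb R^k$, such that:*

1. *At each $x\in W$, the largest item has level $l$ with probability at most $e^{-\alpha_l}$. Given its level $l\le L$, its label has law $N(Ax,4^lI)$.*
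2. *$\mathbb E\sum_j\int_{W\cap\partial\mathcal R_j}p\,d\mathrm{vol}_{d-1}\le C(1+\alpha)\|A\|_F\,\mathbb P(X\in W)$.*
3. *Each $x\in\overline W$ lies in at most $CL(\alpha+L)$ of the sets $\overline{\mathcal R_j}$ on average.*

*Proof.* For each $l\le L$, take an independent Poisson process of triples $(y,b,t)\in\mathbb R^k\times\mathbb R\times[0,1]$ with intensity $(2\pi4^l)^{-k/2}e^{-b}\,dy\,db\,dt$. Each triple defines an item

$$\ell(x)=\langle y,Ax\rangle-|y|^2/2+4^l(b-\alpha_l).$$

Begin the list with the constant $-4^{L+1}\alpha_{L+1}$, which has level $L+1$. Continue with levels $L,\dots,0$, each ordered by $t$. The expected number of items that exceed the constant somewhere on $\{|Ax|\le2^L\}$ is finite. Discarding the others changes nothing on that set.

Fix $x\in\overline W$ and put $\omega(x)=|Ax|^2/2$. In the variables $\xi=2^{-l}(y-Ax)$ and $u=b-|\xi|^2/2$, the intensity is $\gamma(d\xi)\,e^{-u}du\,dt$, and

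$$\ell(x)-\omega(x)=4^l(u-\alpha_l),\qquad \nabla\ell-\nabla\omega(x)=2^lA^\top\xi .\tag{6}$$

Given all the values of $u$ and $t$, the $\xi$ are thus independent standard Gaussian vectors.

Let $G_l$ be the largest $u$ at level $l$. Then $e^{-G_l}$ is exponential with mean one. In particular,

$$\mathbb P(G_l\ge z)\le e^{-z},\qquad\mathbb Ee^{-4G_l}\le24 .$$

Both bounds also hold for the constant item, with $G_{L+1}=-\omega(x)/4^{L+1}\in[-\frac18,0]$. For that item, $|\nabla\ell-\nabla\omega|\le2^L\|A\|_F$.

*Part 1.* Level $l\ge1$ wins only if $G_l\ge\alpha_l+4^{-l}G_0$. This has probability at most $e^{-\alpha_l}\mathbb Ee^{-4^{-l}G_0}\le e^{-\alpha_l}$. The law of the label follows from the independence of the $\xi$.

*Part 3.* Let $D+\omega$ be the maximum of the items preceding time $t$ of level $l$, and put

$$V=\exp(-4^{-l}D(x)-\alpha_l).$$

By Mecke's formula, the expected number of level-$l$ records at $x$ is $\int_0^1\mathbb EV\,dt$. Ties have probability zero. If $u_t$ is the largest $u$ at level $l$ before time $t$, then

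$$V\le V':=\min\{e^{-u_t},\ e^{4\alpha_{l+1}-4G_{l+1}}\}.$$

Consequently

$$\int_0^1\mathbb EV'\,dt\le\int_0^1\min\{1/t,\ 24e^{4\alpha_{l+1}}\}\,dt\le5+4\alpha_{l+1}.\tag{7}$$

Summing over $l$ proves part 3.

*Part 2.* Apply Mecke's formula, and then the coarea formula in the variable $b$. The expected area contributed by level $l$ is $\int_Wa_l(x)p(x)\,dx$, where

$$a_l(x)=4^{-l}\int_0^1\mathbb E\big[V\,|2^lA^\top\xi-\nabla D(x)|\big]dt$$

and $\xi$ is an independent standard Gaussian vector. Let $I\ge l$ be the level of the item attaining the current maximum. By (6),

$$a_l(x)\le2\cdot4^{-l}\|A\|_F\int_0^1\mathbb E[2^IV']\,dt .$$

For $i\ge l+2$, split the event $\{I=i\}$ into two cases.

- The case $G_i>\alpha_i/2$ is contained in an event of probability at most $e^{-\alpha_i/2}$ that is independent of $V'$.
- Otherwise $4^{l+1}(G_{l+1}-\alpha_{l+1})\le-4^i\alpha_i/2$, which forces $G_{l+1}\le-\alpha_i$. Then $V'\le e^{-\alpha_i}e^{-9G_{l+1}}$, whose mean is $9!\,e^{-\alpha_i}$.

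With (7), this gives

$$\int_0^1\mathbb E[V'\mathbf 1_{I=i}]\,dt\le C(1+\alpha_{l+1})e^{-3i/2}.$$

Since $\sum_i2^ie^{-3i/2}<\infty$, we obtain $a_l(x)\le C2^{-l}(1+\alpha_{l+1})\|A\|_F$. Summing over $l$ proves part 2. ∎

By parts 2 and 3, this list at the node $W$ has expected cost at most

$$C(1+\alpha)\|A\|_F\,\mathbb P(X\in W)+CL(\alpha+L)\,\mathrm{Per}(W).\tag{8}$$

### A.5 Proofs of Theorems 5 and 4(b)

*Proof of Theorem 5.* We may assume $\Gamma_f\ne0$. Choose a positive definite $\Gamma\succeq\Gamma_f$ with $\tau:=\operatorname{tr}\Gamma^{1/2}\le2\operatorname{tr}\Gamma_f^{1/2}$. Define $A\succ0$ by $A^2=2\tau\epsilon^{-2}\Gamma^{1/2}$. Then

$$\|A\|_F=\sqrt2\,\tau/\epsilon,\qquad\operatorname{tr}(A^{-2}\Gamma_f)\le\epsilon^2/2 .$$

Let $Z$ be an independent standard Gaussian vector and $g_l(y)=\mathbb E[f(X)\mid AX+2^lZ=y]$. Brascamp–Lieb, applied to the posterior of $X$, gives

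$$\mathbb E\big(f(X)-g_l(AX+2^lZ)\big)^2\le4^l\epsilon^2/2 .$$

At the root, use the list consisting of $0$ and the functions $\pm x_i-T$. Its first cell is the cube $W=(-T,T)^d$. On $W$ apply Lemma 12, with $\alpha=0$ and $L$ of order $\log T$. Give the cell of an item with level $l$ and label $y$ the value $g_l(y)$. Give all other leaves the value zero.

As $T\to\infty$, both the root cost and $L^2\mathrm{Per}(W)$ tend to zero, since $p$ decays exponentially. By (8), the expected cost is at most $C\tau/\epsilon$ for large $T$. The expected squared error is at most

$$\sum_{l\ge0}e^{-3l}4^l\epsilon^2/2+o(1)<0.65\,\epsilon^2 .$$

By Markov's inequality, some realization has squared error below $0.9\epsilon^2$ and cost at most five times its mean. Apply Lemma 11.

The last assertion follows from $\operatorname{tr}\Gamma_f^{1/2}\le\sqrt{d\operatorname{tr}\Gamma_f}$. ∎

*Proof of Theorem 4(b).* We may assume that the predictor takes values in $[-1,1]$ and that all rows measured along a run are orthonormal.

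Put $\rho=\sqrt{1-\epsilon^2}$ and $X'=\rho X+\epsilon Z$. Hermite expansion gives

$$\mathbb E(f(X)-f(X'))^2\le2(1-\rho)\le2\epsilon^2 .$$

Running the measurements on $X'$ therefore predicts $f(X)$ with error at most $(1+\sqrt2)\epsilon$. Given $X$ and the past, the next observation divided by $\epsilon$ has law $N(AX,I)$, where $A=\rho V_r/\epsilon$.

We simulate each round with two levels of a tree, using independent lists at different nodes. Choose $T\le C_{\epsilon,R}k$ with $4k^2e^{-T^2/2}\le\epsilon^2/R$. At a node $W$, the recorded observations determine $V_r$.

1. Apply the list consisting of $0$ and the functions $\pm(V_rx)_i-T$.
2. In its first cell, apply Lemma 12 with $\alpha=\log(R/\epsilon^2)$ and $L\le C_{\epsilon,R}\log(2k)$.
3. In a cell of level zero with label $y$, record $\epsilon y$ and continue. In every other cell, stop and output zero.

After $R$ rounds, output the prediction.

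The node $W$ is a cylinder determined by earlier directions, which are orthogonal to the rows of $V_r$. Thus $V_rX$ is standard Gaussian both on $W$ and under the weighted area measure on $\partial W$. The total probability of stopping early is therefore at most $\epsilon^2$. By part 1 of Lemma 12, the law of completed runs is dominated by the true law of the observations. So the expected squared error is at most

$$(1+\sqrt2)^2\epsilon^2+\epsilon^2<7\epsilon^2 .$$

Call $\sum_j\int_{W\cap\partial\mathcal R_j}p$ the *interior area* of a list. By (1), the list in step 1 has interior area at most $\gamma(W)$ and cost at most $\gamma(W)+\mathrm{Per}(W)$. The list in step 2 has expected interior area at most $C_{\epsilon,R}\sqrt k\,\gamma(W)$.

Splitting a node raises the total perimeter by at most twice the interior area. Hence the nodes at each depth have expected total perimeter at most $C_{\epsilon,R}\sqrt k$. By (8), the expected cost of the tree is at most $C_{\epsilon,R}\sqrt k\log^2(2k)$.

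Some realization has error at most $4\epsilon$ and cost at most three times this bound. Apply Lemma 11. ∎

### A.6 Proof of Theorem 6

The *projective norm* $\|T\|_\pi$ is the infimum of $\sum|c_j|$ over expressions of $T$ as $\sum c_j\,n_{j,1}\otimes\dots\otimes n_{j,q}$ with unit vectors $n_{j,i}$.

**Lemma 13.** *For every network and $0<\epsilon<1$, there is a smooth $\tilde F:\mathbb R^d\to[-1,1]$ within $2\epsilon$ in $L^2$ of the clipped network, such that for all $x$ and $q\ge1$,*

$$\|\nabla^q\tilde F(x)\|_\pi\le C_{q,\epsilon}(1+\mathbf{LC}(\mathcal N))^q .$$

*Proof.* Put $\Lambda=1+\mathbf{LC}(\mathcal N)$. Testing the neurons in order of depth gives a decision tree with convex nodes and hyperplane cuts. We omit tests that do not split their node into two parts of positive mass. The cuts have total area at most $\Lambda$.

Now cut a region $W$ by a further hyperplane with unit normal $n$. By the divergence theorem, this cut has area at most

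$$\mathrm{Per}(W)+\mathbb E[\langle n,X\rangle_+\mathbf 1_W].$$

If $\gamma(W)=\bar\Phi(t)\le\frac12$, the last term is at most $\varphi(t)\le\mathrm{Per}(W)$. For the one possible larger region it is at most $1$. By (2), each level of the output can thus be added with total area at most $4\Lambda+1$. So the clipped network, rounded to precision $\epsilon$, is computed by a tree whose cuts have total area $\Lambda'\le C\Lambda/\epsilon$.

For a cut at a node $W$, let $\psi$ be the density of the signed distance to its hyperplane under $\gamma$ restricted to $W$, without normalization. Then $\psi$ is log-concave and $\psi(0)$ is the area of the cut. Fix $\lambda>0$, and call the cut *rare* if one side has mass less than $\psi(0)/\lambda$. A cut that is not rare satisfies

$$\psi(u)\le\psi(0)e^{\lambda|u|}\quad\text{for all }u.\tag{9}$$

Indeed, a violation on one side would force $\psi(u)<\psi(0)e^{-\lambda|u|}$ throughout the other side, by log-concavity.

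Remove each rare cut, routing all inputs away from its light side. This affects inputs of total mass at most $\Lambda'/\lambda$.

For a leaf $w$ of the new tree, let $c_w$ be its value. Let $\ell_j$ be the signed distances to the hyperplanes on its path, oriented to be positive inside the leaf. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\frac14]$ and zero on $[\frac12,\infty)$. Define

$$S_w=\sum_je^{-2\lambda\ell_j},\qquad\tilde F=\sum_wc_w\,\chi(S_w).$$

Each summand is supported inside its own leaf. Since $\|\nabla^jS_w\|_\pi\le(2\lambda)^jS_w$, the chain rule gives $\|\nabla^q\tilde F\|_\pi\le C_q\lambda^q$.

By (9), the integral of $S_w$ over the unaffected inputs of $w$, summed over the leaves, is at most $2\Lambda'/\lambda$. By Markov's inequality, $\tilde F$ differs from the rounded network with probability at most $9\Lambda'/\lambda$. Take $\lambda=C\Lambda/\epsilon^3$. ∎

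*Proof of Theorem 6.* Split the coordinates into $q$ blocks of size $m=\lfloor d/q\rfloor$, ignoring any remainder. Let

$$P(x)=\langle T,x^{\otimes q}\rangle=m^{-q/2}\sum_{i_1,\dots,i_q}\pm\,x_{1,i_1}\cdots x_{q,i_q}.$$

For random signs, Hoeffding's inequality and a union bound over $\frac1{2q}$-nets of the $q$ spheres show that some choice satisfies

$$|\langle T,n_1\otimes\dots\otimes n_q\rangle|\le C_q\,m^{-(q-1)/2}$$

for all unit vectors $n_i$.

We have $\mathbb EP^2=1$ and $\mathbb E|\nabla P|^2=q$, so $f=\tanh(P)/\sqrt q$ is a target. Hypercontractivity gives $\mathbb EP^4\le9^q$. The Paley–Zygmund inequality then gives $\mathbb E[fP]\ge6\epsilon_q$ for some $\epsilon_q>0$ that does not depend on $d$.

Suppose that $\|f-\mathcal N\|\le\epsilon_q$. Lemma 13 gives $\tilde F$ with $\|f-\tilde F\|\le3\epsilon_q$. Therefore

$$3\epsilon_q\le\mathbb E[\tilde FP]=\mathbb E\langle\nabla^q\tilde F,T\rangle\le C_q(1+\mathbf{LC}(\mathcal N))^q\,m^{-(q-1)/2}.\qquad∎$$

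### A.7 Proof of Theorem 7

Put $s=\Lambda/\epsilon$.

*Upper bound.* Take $K$ from Theorem 2 with $\delta=\epsilon/2$. Consider the hypotheses given by $K$ polyhedra with $K$ inequalities each, together with $K$ affine functions. The first polyhedron containing $x$ selects the function, and the default value is zero. One of these hypotheses has error at most $\epsilon/2$.

Each error set $\{(x,y):h(x)\ne y\}$ is a fixed Boolean combination of $O(K^2)$ halfspaces in $\mathbb R^{d+1}$. The error sets therefore have VC dimension $D\le CdK^2\log K$. Empirical risk minimization has expected excess error at most $C\sqrt{D/n}$, so $CD/\epsilon^2$ examples suffice. The bound follows because $\epsilon^{-2}\le e^{\mathcal E_d(s)}$.

*Lower bound.* Affine functions have local complexity zero. A random affine function with Gaussian coefficients almost surely cannot be predicted exactly from $d$ examples. Hence $n^*\ge d$.

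For the exponential bound, fix a small absolute constant $c_0$. The hypotheses of the theorem allow us to assume that $s$ is large in terms of $c_0$. Put

$$k=\min\{d,\lfloor c_0^2s^2\rfloor\},\qquad a=c_0s/\sqrt k,\qquad Ax=a\,(x_1,\dots,x_k).$$

Choose $t$ with $\bar\Phi(t)=24\epsilon$. At the root, use the list consisting of $0$, $t-x_1$ and the functions $\pm x_i-s$ for $i\le k$. By (1), its cost is at most $2$. Its first cell $W$ satisfies

$$12\epsilon\le\gamma(W)\le24\epsilon,\qquad\mathrm{Per}(W)\le C\sqrt\epsilon .$$

Apply Lemma 12 in $W$, with $\alpha=0$ and $L\le C\log s$. By (8), the expected cost is at most

$$2+Cc_0\Lambda+C\sqrt\epsilon\log^2s\le\Lambda/12,$$

provided that $c_0$ is small and $\Lambda$ is large.

Let $x,x'\in W$, and consider the event that the same level-zero item wins at both points. On this event, the law of its label is dominated by both $N(Ax,I)$ and $N(Ax',I)$. Bounding the minimum of the two densities by their geometric mean, the event has probability at most $e^{-|A(x-x')|^2/8}$. The Gaussian average of this bound over $x'$ is at most $(1+a^2/4)^{-k/2}$.

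Take $n\le\frac14(1+a^2/4)^{k/2}$ examples. For a fixed tree, let $U$ be the probability that a test point lies in $W$ and its leaf contains no example. Level zero wins with probability at least $18/19$, so $\mathbb EU\ge\gamma(W)/2$. Since $U\le\gamma(W)$, we have $U\ge\gamma(W)/4\ge3\epsilon$ with probability at least $1/3$. The cost is at most $\Lambda/3$ with probability at least $3/4$. Fix a tree with both properties.

Label its leaves by independent fair bits. Every learning rule then has average error at least $3\epsilon/2$. By Lemma 11, each labeling agrees with a network of local complexity at most $\Lambda$ outside a set of arbitrarily small mass. So $n$ examples do not suffice.

Finally, $k\log(1+a^2/4)\ge c\,\mathcal E_d(s)$ for either value of $k$. The factor $\frac14$ is absorbed because $s$ is large. ∎
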